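# A note on the limits of threshold rounding for the prize collecting traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heuristic of Bienstock, Goemans, Simchi-Levi and Williamson for the metric prize collecting traveling salesman problem solves a linear program (LP), selects the vertices whose value reaches a threshold, and applies Christofides' algorithm. We show that its bound of 5/2 is tight and that no other fixed threshold does better. If the best threshold is used on each instance, the worst-case ratio is at least 16/9, and at least 32/21 even with optimal tours. These bounds hold for every choice of optimal LP solution and every execution of Christofides' algorithm. Finally, whatever rule selects the vertices, an analysis that charges the tour ρ times its Held–Karp bound cannot prove a ratio below 8ρ/(6+ρ) relative to the LP. For Christofides' algorithm this is 8/5.

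*Key words:* Prize collecting, traveling salesman problem, threshold rounding, Held–Karp bound, worst-case examples.

## 1. Introduction

Consider a complete graph on a vertex set $V$, with metric edge costs $c_e$ and vertex penalties $\pi_i\ge0$. For $T\subseteq V$, let $L(T)$ be the length of a shortest tour through $T$. The prize collecting traveling salesman problem asks for
$$Z^*=\min_T\{L(T)+\pi(V\setminus T)\}.$$
Write $L^{\mathrm C}(T)$ for the length of the tour found by the algorithm of Christofides (1976), and $\mathrm{HK}(T)$ for the Held–Karp (subtour LP) bound on $T$. Let $\delta(S)$ be the set of edges leaving $S$, and put $c(x)=\sum_e c_ex_e$.

Bienstock et al. (1993) use the following relaxation for tours through a given vertex $j$.

Problem $P_1(j)$:
$$Z^{\mathrm{LP}}(j)=\text{minimize}\quad c(x)+\sum_{i}\pi_i(1-y_i)$$
$$\text{subject to}\quad x(\delta(S))\ge2y_i\quad\forall\, i\in S\subseteq V\setminus\{j\},\tag{1.1}$$
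$$x(\delta(i))=2y_i\quad\forall i,\qquad x_e\le1\quad\forall e,\tag{1.2}$$
$$x\ge0,\quad 0\le y\le1,\quad y_j=1.\tag{1.3}$$

Fix an optimal solution for each $j$, and let $T(j,\theta)=\{i: y_i\ge\theta\}$. For a set function $F$, define
$$Z_F(\theta)=\min\Big\{\pi(V),\ \min_j\big[F(T(j,\theta))+\pi(V\setminus T(j,\theta))\big]\Big\}.$$
Their Modified LP (MLP) heuristic has cost $Z_F(3/5)$ with $F=L^{\mathrm C}$, and they prove that this is at most $\frac52Z^*$. The only property of the tour that they use is $L^{\mathrm C}\le\frac32\mathrm{HK}$ (Wolsey, 1980; Shmoys and Williamson, 1990). Goemans observed that trying all thresholds gives $1/(1-e^{-2/3})\approx2.055$ by the same property (see Goemans, 2009).

Other ideas have since led to the ratios 2 (Goemans and Williamson, 1995), 1.915 (Goemans, 2009), 1.774 (Blauth and Nägele, 2023), 1.599 (Blauth, Klein and Nägele, 2023), 1.556 (Li, 2026) and slightly less than 3/2 (Alimi, 2026). These results do not say whether the original method, better tuned or better analyzed, would do as well. We know of no earlier lower bound for it beyond those inherited from the traveling salesman problem, such as 3/2 for Christofides' algorithm (Cornuéjols and Nemhauser, 1978).

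We prove the following lower bounds on the worst-case ratio.

| Selection of $T$ | Cost of the tour | Compared with | Lower bound |
|---|---|---|---|
| any fixed threshold | $L^{\mathrm C}$ | $Z^*$ | $5/2$ |
| any fixed threshold | $L$ | $Z^*$ | $2$ |
| best threshold | $\frac32\mathrm{HK}$ | $Z^*$ | $24/13>1.846$ |
| best threshold | $L^{\mathrm C}$ | $Z^*$ | $16/9>1.777$ |
| best threshold | $L$ | $Z^*$ | $32/21>1.523$ |
| arbitrary | $\frac32\mathrm{HK}$ | $\min_jZ^{\mathrm{LP}}(j)$ | $8/5$ |

The first bound is exact at $\theta=3/5$; we do not claim that the others are. The fifth shows that thresholds cannot match Alimi's ratio even with an exact tour solver. The last shows that no selection rule matches it when the tour is estimated only by $\frac32\mathrm{HK}$.

An example that is bad for just one of several optimal LP solutions says little about the heuristic. Our main tool, Lemma 2.3, makes a prescribed optimal solution unavoidable at negligible cost.

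## 2. Preliminaries

We use the parsimonious property in the following form.

**Theorem 2.1** (Goemans and Bertsimas, 1993). *Let $c$ be a metric and let $r_{ik}=r_{ki}\ge0$ be rational. Minimize $c(x)$ over $x\ge0$ subject to $x(\delta(S))\ge r_{ik}$ whenever $S$ separates $i$ from $k$. The minimum is unchanged by adding the equations $x(\delta(i))=\max_kr_{ik}$ for all $i$.*

In particular $\mathrm{HK}$, like $L$, is monotone under inclusion.

Let Problem $P_2(j)$ be $P_1(j)$ without (1.2). We first build instances with a root $r$ of penalty zero. A feasible solution of $P_2(r)$ is *regular* if it is rational, if $x(\delta(i))=2y_i>0$ for all $i\ne r$, and if $y_q=1$ for some $q\ne r$. Optimality will follow from the standard packing of disjoint balls.

**Lemma 2.2.** *Let $\pi_i=2w_i$, where $w\ge0$ and $w_r=0$. Suppose that $c_{ir}\ge w_i$ for all $i$, and that $c_{ik}\ge w_i+w_k$ whenever $i\ne k$ and $w_i,w_k>0$. Then every feasible solution of $P_2(r)$ with $c(x)=2\sum_iw_iy_i$ is optimal.*

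**Proof.** Let $B(i,t)=\{v:c_{iv}\le t\}$. A vertex $v$ has $c_{iv}<w_i$ for at most one $i$. The triangle inequality therefore gives
$$\sum_i|\min(c_{iu},w_i)-\min(c_{iv},w_i)|\le c_{uv}\quad\text{for all }u,v.$$
Hence every feasible solution satisfies
$$c(x)\ge\sum_i\int_0^{w_i}x(\delta(B(i,t)))\,dt\ge2\sum_iw_iy_i .$$
Its value is thus at least $\pi(V)$, which is the value of the given solution. □

We call $w_i$ the *radius* of $i$. The next lemma is proved in the Appendix.

**Lemma 2.3.** *Let $(\bar x,\bar y)$ be a regular optimal solution of $P_2(r)$ on $V$, and let $0<\eta<1$. There is an instance on a set $V'\supseteq V$, with positive metric costs, such that:*

*(a) Each vertex of $V'$ has a position in $V$, each vertex of $V$ being its own position. Each new cost exceeds the old distance between the positions by an amount in $[0,\eta]$.*

*(b) No penalty decreases, and the total penalty increases by at most $\eta$.*

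*(c) Glue $N\ge3$ copies at $r$, measuring distances between copies through $r$, and give $r$ a sufficiently large penalty. Then for every $j$, every optimal solution of $P_1(j)$ or $P_2(j)$ has $y_r=1$. On each copy of $V'\setminus\{r\}$ that does not contain $j$, it has $y=\bar y$ on the old vertices and $y\le\eta$ on the new ones.*

We call the glued instance a *realization*, and the copies that avoid $j$ *good*. We take $\pi_r$ so large that the heuristic never returns the empty solution. A tour through $r$ and two other vertices shows that
$$Z^*\le N(\pi(V)+\eta)+3\max_ec_e,\tag{2.1}$$
where $\pi(V)$ refers to the original instance. At least $N-1$ copies are good. Letting $N\to\infty$, it therefore suffices to compare the cost of the heuristic per good copy with $\pi(V)$.

An execution of Christofides' algorithm may use any minimum spanning tree, any minimum matching on its odd vertices and any Euler tour, and may keep any one occurrence of each vertex. In a realization with $r\in T$, no tree edge joins two copies, since such an edge is strictly the longest in its triangle with $r$.

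**Lemma 2.4.** *Suppose that $r\in T$ and that $T$ meets a copy in $g$ vertices, called centers, and a further set $A$. Assume, for some $0\le\kappa\le1$, that:*

- *each center has $r$ as its unique nearest neighbor in $T$;*
- *each $a\in A$ has a center as its unique nearest neighbor in $T$, at distance at least $2-\kappa$;*
- *vertices of $A$ with the same center are at distance at least $4-2\kappa$.*

*Charge half the length of each edge of Christofides' tour to each of its ends. Then all but $4g$ vertices of $A$ receive at least $3-2\kappa$.*

**Proof.** The nearest neighbor edges belong to every minimum spanning tree, and they connect these vertices to $r$. So each $a\in A$ is a leaf and occurs once in the Euler tour.

Besides the tree edges to its leaves, a center has its edge to $r$ and at most one matching edge. Only one passage through the center is kept. Hence all but four of its leaves are adjacent in the final tour to another of its leaves. Each such leaf receives at least $\frac12(4-2\kappa)+\frac12(2-\kappa)$. □

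## 3. Analysis of threshold rounding

In this section all statements hold for every choice of optimal LP solutions and every execution of Christofides' algorithm. The costs of each rooted instance are shortest path distances in a network. The number $\tau>0$ is small, and $\eta$ is chosen sufficiently small after the network is fixed.

**Theorem 3.1.** *For every $\theta\in(0,1]$ and $\varepsilon>0$ there is a metric instance with*
$$Z_{L^{\mathrm C}}(\theta)\ge(\tfrac52-\varepsilon)Z^*\quad\text{and}\quad Z_L(\theta)\ge(2-\varepsilon)Z^*.$$

**Proof.** Take a large integer $d$ and put $\sigma=1/\lfloor d/\theta\rfloor$, so that $(d-1)\sigma<\theta\le d\sigma\le1$.

The network has $n$ blocks that share only $r$. Each block is a complete bipartite graph with unit lengths. One side consists of $d$ *hubs* and the other of $r,a_1,\dots,a_{d-2}$. Add centers $z_1,\dots,z_{d-2}$. Join $z_k$ to $r$ by an edge of length $\tau$, and to the vertex $a_k$ of every block by an edge of length $2-2\tau$.

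Set $\bar x=2\sigma$ on block edges, $\bar x=2$ on the edges $rz_k$, and $\bar x=0$ elsewhere. Set $\bar y=d\sigma$ on the $a_k$, $\bar y=(d-1)\sigma$ on hubs, and $\bar y=1$ on centers. Within its block, $a_k$ has $d$ edge-disjoint paths to $r$, and a hub has $d-1$. So the solution is feasible and regular.

Give the hubs radius 1, the centers radius $\tau$ and the other vertices radius 0. With $\pi=2w$, the solution is optimal by Lemma 2.2, and
$$\pi(V)=2dn+2\tau(d-2).$$

In a good copy of the realization, $T(j,\theta)$ consists of the centers and the $a_k$. The hubs contribute a penalty of at least $2dn$, and Lemma 2.4 applies with $\kappa=2\tau$. The cost per good copy is therefore at least
$$2dn+(3-4\tau)(d-2)(n-4).$$
For an arbitrary tour, the same charging gives at least $2dn+(2-2\tau)(d-2)n$. Now take $d$ and $n$ large and $\tau$ small, and use (2.1). □

To defeat all thresholds at once, we use a solution with three levels.

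**Theorem 3.2.** *Let $(F,\alpha)$ be one of $(L^{\mathrm C},\frac{16}9)$, $(L,\frac{32}{21})$ and $(\frac32\mathrm{HK},\frac{24}{13})$. For every $\varepsilon>0$ there is a metric instance with*
$$Z_F(\theta)\ge(\alpha-\varepsilon)Z^*\quad\text{for all }\theta\in[0,1].$$

**Proof.** All constants in $O(\cdot)$ are absolute.

*The graph.* Let $n$ be even. The graph $G$ consists of $r$ and blocks $1,\dots,n$. A block has vertices $a_1,a_2,a_3$, hubs $b_1,\dots,b_4$, and all edges $a_ib_k$ except $a_1b_1$ and $a_2b_2$. For $i=1,2$, join $a_i$ to the $b_i$ of the next block, and join $r$ to $b_i$ of block 1 and to $a_i$ of block $n$. Let $A$ be the set of the $3n$ vertices $a_i$, which have degree 4. Let $B$ be the set of the $4n$ hubs, which have degree 3.

The paths $b_1a_2b_3a_1$ and $b_2a_1b_4a_2$ of all the blocks link up into two edge-disjoint cycles through $r$. Thus every $a_1$ has four edge-disjoint paths to $r$. Outside a given block, these cycles supply edge-disjoint replacements for its two missing edges. So the connectivities within a block are at least those of $K_{3,4}$. It follows that each vertex of $A$ has four edge-disjoint paths to $r$, and each hub has three.

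*The lengths.* For each odd block, mark the vertices of the next block by primes and take the paths
$$a_2b_3a_3b_4,\qquad a_1b_1'a_2'b_4',\qquad a_1'b_3'a_3'b_2'.\tag{3.1}$$
These paths are disjoint and cover $A$. The second vertex of each is a *heavy* hub, and its two neighbors on the path are its *children*. There are $3n/2$ heavy hubs. The other $5n/2$ hubs are *light*.

An edge from a heavy hub to one of its children has length $1-2\tau$. The two edges from $r$ to $A$ have length 2. All other edges of $G$ have length 1.

Partition $A\cup B$ into 42 classes, by name within the block and block index modulo 6. Give each class a center, joined to $r$ by an edge of length $\tau$. Join each hub to its center by an edge of length $1-\tau$, and each vertex of $A$ to its center by an edge of length $2-5\tau$.

Put $h=2$ on $A$ and $h=1$ on $B$. If the block indices of $u,v\in A\cup B$ differ by at least 4, then
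$$c_{uv}\ge h(u)+h(v)-O(\tau),\tag{3.2}$$
because a path between them meets $r$ or a center, or else uses at least four edges of $G$.

*The penalties.* Let $\lambda_A,\lambda_B,\lambda_W$ be positive constants with sum 1. Give radius $\lambda_A$ to $A$, radius $\lambda_B$ to $B$, and radius $\tau$ to the centers. On each edge of $G$, the balls around its ends leave a middle part uncovered. Divide this part into intervals of length at most $\tau$. At the midpoint of each interval insert a vertex whose radius is half the length of the interval. Then insert vertices of radius 0 until every segment of every edge of $G$ has length at most $\tau$.

Let $W$ be the set of inserted vertices, and put $\pi=2w$. Up to errors $O(\tau n+1)$, which we now omit,
$$\pi(B)=8\lambda_Bn,\qquad\pi(W)=12\lambda_Wn,\qquad\pi(V)=(6+2\lambda_B+6\lambda_W)n.$$

Set $\bar x=\frac12$ on the segments of $G$ and $\bar x=2$ between $r$ and the centers. Set $\bar y=1$ on $A$ and the centers, $\bar y=\frac34$ on $B$, and $\bar y=\frac12$ on $W$. This is a regular feasible solution. The open balls in the network are disjoint, avoid $r$, and cover the support of $\bar x$ except for finitely many points. Hence $c(\bar x)=2\sum w_i\bar y_i$, and the solution is optimal by Lemma 2.2.

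Pass to a realization. We claim the following lower bounds per good copy, in units of $n$.

| $\theta$ | selected, besides the centers | penalty | HK | $L$ | $L^{\mathrm C}$ |
|---|---|---|---|---|---|
| $(\frac34,1]$ | $A$ | $8\lambda_B+12\lambda_W$ | 6 | 6 | 9 |
| $(\frac12,\frac34]$ | $A\cup B$ | $12\lambda_W$ | 8 | 8 | 11 |
| $[0,\frac12]$ | at least $A\cup B\cup W$ | 0 | 12 | 16 | 16 |

*First row.* Each vertex of $A$ is at distance at least $2-5\tau$ from every other selected vertex. The degree equations give the bounds on HK and $L$. The bound on $L^{\mathrm C}$ follows from Lemma 2.4 and (3.2).

*Second row.* A hub is at distance at least $1-2\tau$ from every other selected vertex, and at least $2-4\tau$ from every other hub. This gives the bounds on HK and $L$.

Now consider Christofides' algorithm. The tree in a good copy joins the centers to $r$, the hubs to their centers, and the children to their heavy hubs. Indeed, these edges cost less than 1, while every other pair costs at least 1 or consists of two centers. So every vertex of $A\cup B$ has odd degree.

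We next show that at most 43 heavy hubs are not matched to one of their children. Put $p=\tau$ on $A$, $p=1-3\tau$ on heavy hubs, $p=1-\tau$ on light hubs, and $p=0$ on $r$ and the centers. Every pair of these vertices has nonnegative *slack* $c_{uv}-p_u-p_v$. Unless the pair consists of a heavy hub and its child, its slack is at least $\tau$ for each heavy hub in it.

Split at $r$ each matching edge that joins two copies. The part of the matching in our copy is then a cheapest edge set with its degree parities; otherwise replacement and shortcutting would give a cheaper matching. One edge set with these parities consists of:

- the first and third edges of the paths (3.1);
- the edges from the remaining hubs to their centers;
- at most 42 edges from centers to $r$.

Its total slack is at most $42\tau+O(n\eta)\le43\tau$. Both sets cover each vertex of $A\cup B$ once, so the matching also has total slack at most $43\tau$ in the copy. This proves the assertion.

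Let $b$ be a heavy hub with center $z$ and children $a,\tilde a$, and suppose that $b$ is matched to $a$. The Euler tour contains $\tilde a,b,a,b,z$, in one direction or the other. After shortcutting, either $\tilde a,a,b$ or $\tilde a,b,a$ remains. In both cases the length of this piece, plus the value of $h$ at its last vertex, is at least $4-O(\tau)$.

As in Lemma 2.4, for all but $O(1)$ of these hubs the passage through $z$ is skipped and leads to another such piece, reversed. By (3.2), the two pieces and the edge between them have length at least $8-O(\tau)$. These paths are disjoint and have total length at least $6n$, up to the omitted error. They contain no light hub, and the tour edges at light hubs contribute a further $2(1-\tau)$ for each such hub. The total is $11n$.

*Third row.* By monotonicity and Lemma 2.3(a), we may keep only $r$ and the old vertices of the good copies, with their network distances. Route a Held–Karp solution or a tour along shortest paths. Any two segments of one edge of $G$ form a cut, so all but one of its segments carry at least 1. This gives $12n$.

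For a tour, all segments of one edge are traversed with the same parity. If the parity is even, the edge costs an additional $1-O(\tau)$. A hub has even degree in the walk. Hence one of its three edges in $G$ is even, or else the edge to its center is used. No edge has two ends in $B$, so we gain another $4n$. Finally, $L^{\mathrm C}\ge L$.

*Conclusion.* Let $f_1,f_2,f_3$ be the three bounds for $F$. Choose $8\lambda_B=f_2-f_1$ and $12\lambda_W=f_3-f_2$. Every threshold then costs at least $f_3n$ per good copy, up to the omitted error. As $n\to\infty$ and $\tau\to0$, the lower bound on the ratio tends to
$$\frac{f_3}{6+\frac14(f_2-f_1)+\frac12(f_3-f_2)}.$$
The triples $(9,11,16)$, $(6,8,16)$ and $(9,12,18)$ give $\frac{16}9$, $\frac{32}{21}$ and $\frac{24}{13}$. The corresponding values of $\lambda_A$ are $\frac13$, $\frac1{12}$ and $\frac18$, all positive. □

## 4. Arbitrary selection rules

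One might hope to replace thresholds by a rule that loses nothing, so that a bound $L\le\rho\,\mathrm{HK}$ would give the same ratio $\rho$ for the prize collecting problem. Relative to the LP, this is impossible for $1\le\rho<2$. The example uses the "donut" graph of Boyd and Sebő (2021), with different lengths and with optional vertices on some of its half-edges.

**Theorem 4.1.** *For every $\rho\ge1$ and $\varepsilon>0$ there is a metric instance in which every $T\subseteq V$ satisfies*
$$\rho\,\mathrm{HK}(T)+\pi(V\setminus T)\ge\Big(\frac{8\rho}{6+\rho}-\varepsilon\Big)\min_jZ^{\mathrm{LP}}(j).$$

**Proof.** Arrange $n\ge3$ four-cycles in a ring. Each has a left and a right *rung*, of length 1, and two *sides*, of length $\frac12$. Its four vertices are *corners*. Match the ends of each right rung to the ends of the next left rung by a pair of *links*, each of length 1.

Subdivide every side and rung into $m\ge2$ equal segments. Interior vertices of rungs have penalty $\rho/(2m-2)$. All other penalties are so large that we may assume their vertices lie in $T$.

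Set $x=1$ on sides and $x=\frac12$ on rungs and links. Set $y=\frac12$ inside rungs and $y=1$ elsewhere. Before subdivision, every cut has value at least 2:

- a four-cycle that is split contributes at least 1, which settles cuts that split two or more;
- a cut that splits none crosses two pairs of links;
- a cut that splits exactly one either crosses a whole pair of links or has a shore inside that four-cycle, and such shores have value 2, 3 or 4.

After subdivision, a set without corners crosses each side or rung that it meets at least twice. Thus $(x,y)$ is feasible for $P_1(j)$ when $j$ is a corner, and
$$Z^{\mathrm{LP}}(j)\le n(3+\rho/2).\tag{4.1}$$

Now fix $T$, and route an optimal Held–Karp solution for $T$ along shortest paths. This gives a vector $z$ with value at least 2 on every cut that separates $T$. For a side or rung $P$, let $z_P$ be the least value on its segments. These numbers, together with the values on the links, give at least 2 on every cut of the unsubdivided graph.

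Suppose that $T$ contains $k=\varphi(m-1)$ interior vertices of $P$. Fix a segment of value $z_P$. For each of these vertices, the adjacent segment facing away from the fixed one has value at least $2-z_P$. Write $\mu=1-1/m$ and $t^+=\max(t,0)$. The cost of $z$ on $P$ is then at least
$$\mu\cdot\mathrm{length}(P)\,\big[z_P+2\varphi(1-z_P)^+\big].$$

A side has $\varphi=1$, so it costs at least $\frac\mu2\max(z_P,1)$. For a rung $R$, add its lost penalty divided by $\rho$, which is $(1-\varphi)/2$. The resulting bound is linear in $\varphi$. Checking $\varphi=0$ and $\varphi=1$ shows that it is at least $\mu\min(1,z_R+\frac12)$.

For a corner $u$, let $p(u)$ be the sum of the values of its rung and its link. If a side $P$ has ends $u,u'$, the cuts around $\{u\}$, $\{u'\}$ and $\{u,u'\}$ give
$$z_P\ge2-p(u),\qquad z_P\ge2-p(u'),\qquad p(u)+p(u')\ge2.$$
At most one of $p(u),p(u')$ is less than 1, and so
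$$\max(z_P,1)\ge1+(1-p(u))^++(1-p(u'))^+.$$

Let $b_R$ be the total value of the pair of links at the rung $R$, and let $u,v$ be the ends of $R$. Summing our estimates,
$$\mathrm{HK}(T)+\frac{\pi(V\setminus T)}\rho\ge\mu\Big(n+\sum_R\Gamma_R\Big),$$
where
$$\Gamma_R=\min(1,z_R+\tfrac12)+\tfrac12b_R+\tfrac12(1-p(u))^++\tfrac12(1-p(v))^+.$$

If $z_R\ge\frac12$ and $b_R\ge1$, then $\Gamma_R\ge\frac32$. If $z_R<\frac12$, then
$$\Gamma_R\ge z_R+\tfrac12+\tfrac12b_R+\tfrac12(2-2z_R-b_R)=\tfrac32.$$
Any two pairs of links form a cut, so at most two of the $2n$ rungs have $b_R<1$. Therefore
$$\rho\,\mathrm{HK}(T)+\pi(V\setminus T)\ge\rho\mu(4n-3).$$
Compare this with (4.1) and let $m,n\to\infty$. □

For $\rho=\frac32$ the bound is $\frac85$. For the conjectured value $\rho=\frac43$ it is $\frac{16}{11}$. Theorem 4.1 limits what can be proved through the Held–Karp bound of the selected set alone. It gives no new bound on the integrality gap of $P_1(j)$.

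## 5. Extensions

**Higher connectivity.** Suppose that each vertex must pay its penalty or have $k$ edge-disjoint paths to a root, and that edges may be bought repeatedly. The natural relaxation is $P_2(r)$ with $ky_i$ in place of $2y_i$.

Take the instance of Theorem 4.1 with $\rho=1$, root it at a corner, and multiply its penalties by $k/2$. The lower bound in that proof applies to $2/k$ times any integral solution. Hence the integrality gap is at least $8/7$ for every $k$. When all vertices must be connected, the gap is at most $1+5.06/\sqrt k$ (Karlin et al., 2021). So for large $k$, penalties strictly increase the gap of this rooted problem. Könemann et al. (2017) proved such a separation for Steiner forests, where the demands are arbitrary pairs.

**Steiner trees.** Bienstock et al. also obtain the ratio 3 for the Steiner tree version, corresponding to $\theta=\frac23$. Its relaxation is $P_2(j)$ with $x$ and $\pi$ halved, so Lemma 2.3 applies. We use the subdivided cubic graphs from which Könemann et al. build their gap of $9/4$ for forests.

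Take a 3-edge-connected cubic graph on $n$ vertices with unit lengths. Let one vertex be the root, give the others radius $\lambda<\frac12$, and subdivide as in Theorem 3.2. Set $\bar x=\frac23$, with $\bar y=1$ on the original vertices and $\bar y=\frac23$ on the inserted ones. This solution is regular and optimal for $P_2(r)$.

After halving, and up to errors $O(\tau n+1)$, the inserted vertices have penalty $\frac34(1-2\lambda)n$ and the others $\lambda n$. A tree on the original vertices costs at least $n$, and a tree on all vertices at least $\frac32n$. Letting $\lambda\to\frac12$ shows that the ratio 3 is tight at $\theta=\frac23$. Taking $\lambda=\frac16$ shows that the best threshold has worst-case ratio at least $\frac94$. Both bounds are relative to the optimum, and both hold even if optimal Steiner trees are used.

For tours, the exact ratio of the best threshold with Christofides' algorithm remains open. It lies between $16/9$ and $1/(1-e^{-2/3})$.

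## Appendix: A proof of Lemma 2.3

We split $\bar x$ into equal strands and force consecutive strands of an Euler tour to have equal values. The gadget is the familiar half-integral extreme point of the subtour polytope on the prism, with one vertex removed.

*Construction.* Choose a rational $s$ with $0<2s\le\eta$ such that every $\bar x_e/s$ is a multiple of 4. Take $\bar x_e/s$ parallel copies of each edge $e$, called strands, each of value $s$. Since $\bar y>0$, this multigraph is connected. It is therefore Eulerian and 4-edge-connected. Fix an Euler tour.

For each passage of the tour through a vertex $v$, entering on strand $e$ and leaving on strand $f$, add a gadget $K=\{a,b,a',b',u\}$. Its vertices have position $v$ and penalty 0. Move the end of $e$ from $v$ to $a$, and the end of $f$ from $v$ to $b$. Put
$$x=s\ \text{ on } ab,\ a'b',\ a'u,\ b'u,\qquad x=2s\ \text{ on } aa',\ bb',\ uv.$$
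Put $y=2s$ on gadgets and $y=\bar y$ on $V$. For now, costs are the distances between positions. We still have $x(\delta(i))=2y_i$ for all $i\ne r$.

*Feasibility.* Contracting the complement of $K$ gives a prism with value $s$ on its triangles and $2s$ on its other edges. Each cut of the prism has at least three edges, of which an even number are triangle edges. So $x(\delta(U))\ge4s$ for every nonempty $U\subseteq K$.

Suppose that a cut splits $K$ into $U_1$ and $U_2$. Let $o_i$ be the value of the edges from $U_i$ to the outside of $K$, so that $o_1+o_2=4s$. The edges between $U_1$ and $U_2$ have value at least $4s-o_1=o_2$, and likewise at least $o_1$. Thus moving all of $K$ to either shore does not increase the cut. It suffices to check (1.1) for sets $S$ that split no gadget.

After the gadgets are shrunk, each strand extends to a path between its original ends, and each edge $uv$ lies on two of these paths. If $S$ meets $V$, it follows that $x(\delta(S))\ge\bar x(\delta(S\cap V))$. The right-hand side is at least $4s$, and at least $2\bar y_i$ for each $i\in S\cap V$. If $S$ is one gadget, its cut has value $4s$. If it is a union of several, their edges $uv$ already give $4s$. Hence $(x,y)$ is feasible.

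It is also optimal. Identifying vertices with their positions maps every feasible solution to a feasible solution of the original problem with the same value.

*Rigidity.* Let $(x',y')$ vanish on the edges where $x$ does, have $y'_q=1$, and satisfy with equality every constraint (1.1) that is tight for $(x,y)$. We claim that $(x',y')=(x,y)$.

In a gadget, the singletons, $\{a,a'\}$, $\{b,b'\}$, $K\setminus\{u\}$ and $K$ are tight for each of their members. We use them in turn.

1. The set $K$ shows that $y'$ has a common value $t$ on $K$.
2. The two pairs and their singletons give $x'_{aa'}=x'_{bb'}=t$.
3. The sets $K$, $K\setminus\{u\}$ and $\{u\}$ give $x'_{uv}=t$.
4. Each vertex of the triangle $a'b'u$ now has degree $t$ within the triangle, so its edges have value $t/2$.
5. Finally, $x'_e+x'_{ab}=x'_f+x'_{ab}=x'_e+x'_f=t$, so these three edges have value $t/2$.

Consecutive gadgets share a strand, so $t$ is the same in all of them. Thus $x'$ is a multiple of $x$. By the singleton equations, $y'$ is the same multiple of $y$ outside $r$. Since $y'_q=y_q=1$, the claim follows.

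*Perturbation.* Add to the objective, with a small weight $\gamma>0$, the function
$$\sum_{(S,i)\text{ tight}}\big(x'(\delta(S))-2y'_i\big)+(1-y'_q)+\sum_{e:\,x_e=0}x'_e.$$
It is nonnegative on feasible solutions and vanishes only at $(x,y)$, which therefore becomes the unique optimum. Up to an additive constant, we have only increased costs and penalties. Every cost is now positive, since all singletons other than $\{r\}$ are tight.

Replace the costs by shortest path distances. Any solution can be rerouted along shortest paths without changing $y$, so the optimal $y$ remains unique. For small $\gamma$, (a) and (b) hold.

*Other roots.* Consider $P_2(j)$ on the glued instance, with $\pi_r>2\max_ec_e$. Every optimum has $y_r=1$, since otherwise we could profitably raise $y_r$ to 1 by adding $2(1-y_r)$ to $x_{jr}$. Once $y_j=y_r=1$, the cut constraints for the roots $j$ and $r$ are equivalent.

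Reroute the edges between copies through $r$. The problem then separates into $N$ problems $P_2(r)$, at most one of which has the extra condition $y_j=1$. This proves (c) for $P_2(j)$.

It remains to show that $P_1(j)$ has the same optimal value, for then its optimal solutions are optimal for $P_2(j)$. Take a rational optimum of $P_2(j)$. At least three vertices have $y=1$, namely $r$ and two good copies of $q$. Apply Theorem 2.1 with requirement $2y_i$ between $j$ and each other vertex $i$. We obtain an optimum with the same $y$ that satisfies all the degree equations.

For an edge $ik$, some vertex outside $\{i,k\}$ has $y=1$, and so $x(\delta(\{i,k\}))\ge2y_i$. Consequently
$$2x_{ik}=2y_i+2y_k-x(\delta(\{i,k\}))\le2y_k\le2.$$
Thus (1.2) holds, which completes the proof. □
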